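\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Black-box communication with limited common randomness: the exact trade-off between rate, key and channel complexity for i.i.d.\ sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Mitter and Sahai proved that a set of unknown channels which delivers an i.i.d.\ source $X$ within distortion $D$ supports reliable communication at rates below $R_X(D)$, given unlimited common randomness. Here the common randomness is a key of rate $\rho$, and the channels are mixtures of at most $2^{2^{n\gamma+o(n)}}$ known kernels. For finite alphabets, additive distortion and $D$ above the minimum distortion, the largest rate guaranteed over every such set is found in single-letter form, for all $\gamma$ and $\rho$ and for both maximal and average error. The encoder may randomize privately. Channels computed by circuits of size about $2^{n\gamma}$ form a worst set. Under average error, a key whose length does not grow with $n$ gives any fixed positive error probability at any rate below $R_X(D)$ if $\gamma<R_X(D)$. If $\gamma>R_X(D)$, the worst set needs a positive key rate for any positive message rate. Consequences are drawn for source-channel separation and for unicast networks with independent sources.
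\end{abstract}

\section{Introduction}

The subject of this paper is the amount of common randomness needed to send bits over an unknown channel, when the channel is known to deliver an i.i.d.\ source within a given distortion.

Let $\mathbb A$ be a set of general channels with finite alphabets. Suppose that, with the i.i.d.\ $X$ source as input, the probability of distortion above $D$ tends to zero uniformly over $\mathbb A$. Theorem 1 of \cite{AMS1} says that random codes then achieve every rate below the rate-distortion function $R_X(D)$. Its encoder and decoder share an entire random codebook. Sharing randomness matters because the guarantee says nothing about a set of inputs of small probability, and a fixed codebook is such a set. A channel in $\mathbb A$ may fail exactly there.

For this to happen to every codebook, however, $\mathbb A$ must be very rich. Say that $\mathbb A$ has \emph{complexity at most $\gamma$} if, at block-length $n$, its members are convex combinations of at most $2^{2^{n\gamma+o(n)}}$ fixed kernels. Every set has finite complexity. Arbitrarily varying finite-state channels have complexity zero, and channels with $n\gamma$ bits of memory have complexity at most $\gamma$. Wrapping a fixed encoder and decoder around the channels does not increase the complexity.

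Assume that the distortion is additive and that $D$ exceeds its least possible value. Define
\begin{equation}\label{F}
F(\gamma,r)\triangleq\sup_{U:\ I(U;X)\le r}\ \ \min_{P_{Y|X}:\ \E d(X,Y)\le D}\ \max\big\{I(U;Y),\ I(X;Y)-[\gamma-r]^+\big\},
\end{equation}
where $U$ has a finite alphabet and $U-X-Y$ is a Markov chain. The following results are proved. In all of them, the code may depend on the set of channels and the encoder may use private randomness.
\begin{itemize}
\item With a key of rate $\rho$, rate $R$ is achievable over every set of complexity at most $\gamma$ which meets the guarantee if and only if $R\le F(\gamma,\rho)$. This is for maximal error, the criterion of \cite{AMS1}. For average error the condition is $R\le F(\gamma,\rho+R)$.
\item In particular, at key rate zero the guaranteed rate under maximal error is $[R_X(D)-\gamma]^+$. If some optimal test channel has distinct rows, the least key rate which guarantees the full rate $R_X(D)$ is $\min\{\gamma,H(X)\}$ under maximal error, and $[\min\{\gamma,H(X)\}-R_X(D)]^+$ under average error.
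\item If $\gamma<R_X(D)$, a key with a fixed number $K$ of values gives limiting average error $O(1/K)$ at every rate below $R_X(D)$. If $\gamma>R_X(D)$, a key of $o(n)$ bits guarantees no positive rate.
\item The separation theorem and the unicast multi-user theorem of \cite{AMS1} have counterparts with limited keys.
\end{itemize}

The main step is the converse. For any code which exceeds the formula, a channel is built which meets the distortion guarantee and destroys the code. This channel is too small to store the encoder or to run the decoder. It stores only samples from the decoding regions, and uses them to recognize the inputs that would be decoded correctly over certain memoryless channels.

The closest earlier results concern the same black-box model. A reduction of the common randomness to $O(n\log n)$ bits is outlined in \cite[Section VI]{ASM}. In \cite{AKM} it is shown that the set of all channels meeting a positive distortion level has capacity zero without common randomness. The random-code theorem is extended to $\psi$-mixing sources in \cite{AMS2}. These results do not take the complexity of the set into account.

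Computationally bounded binary channels are studied in \cite{GS,SS}, and channels with computationally bounded observations in \cite{RWL}. In particular, \cite{SS} achieves rate $1-h(D)$, where $h$ is the binary entropy, without a key against polynomial-size circuits for $D<1/4$. Those channels obey the distortion limit on every input. The channels here may have exponential size and may fail completely on some inputs, and the source and distortion are general. Unlike the codes of \cite{GS,SS}, the codes here are not efficient.

A doubly exponential measure of family size is used in \cite{CG}, where $1-\gamma$ is shown to be the guaranteed rate of non-malleable codes against $2^{2^{n\gamma}}$ tampering functions. The expression $[R_X(D)-\gamma]^+$ is an analogue of that result. The device of giving each message enough random codewords for a union bound over the family also appears there. If only the entry $I(U;Y)$ is kept in (\ref{F}), one obtains a compound information bottleneck of the kind studied in \cite{DWS}.

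Several standard ideas are used in the proofs: soft covering with doubly exponential concentration \cite{Cuff}, list decoding followed by authentication \cite{Langberg}, single-letterization of image sizes \cite{AGK,CK}, and exposure of codewords one at a time \cite{CN,CG}.

\section{Outline of the paper}

Section \ref{Not} fixes the model. Section \ref{Basic} proves the exact trade-off and derives its consequences. Section \ref{Short} treats keys of bounded length. Source-channel separation is the subject of Section \ref{Sep}, and networks of Section \ref{Multi}. Section \ref{App} works out two examples, and Section \ref{Disc} concludes.

\section{Basic notation and definitions}\label{Not}

Logarithms are to base 2, $[a]^+=\max\{a,0\}$, and $\KL$ is relative entropy. The mutual information of the joint type of sequences $x,y$ is $\hat I(x;y)$.

The alphabets $\mathbb X$ and $\mathbb Y$ are finite. The source letter $X$ has law $p$, with $p(x)>0$ for all $x$, and $X^n$ has law $p^n$. The distortion is $d:\mathbb X\times\mathbb Y\to[0,\infty)$, and $d^n$ is its sum over $n$ letters. Let $\phi(x)$ minimize $d(x,\cdot)$, and let $\phi^n$ apply $\phi$ to each letter. \emph{It is assumed throughout that}
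\[
D>D_{\min}\triangleq \E\, d(X,\phi(X)).
\]
Let $\mathbb W$ be the set of transition matrices $W$ from $\mathbb X$ to $\mathbb Y$ whose expected distortion under $p$ is at most $D$. The output law is $pW$, the mutual information is $I(p,W)$, and $R_X(D)=\min_{W\in\mathbb W}I(p,W)$. By mixing with $\phi$, any $W\in\mathbb W$ can be approximated by matrices with expected distortion strictly below $D$. It is immediate from (\ref{F}) that
\begin{equation}\label{Fbounds}
\big[R_X(D)-[\gamma-r]^+\big]^+\le F(\gamma,r)\le R_X(D).
\end{equation}

Next, channels are defined. A channel is a sequence $c=\langle c^n\rangle_1^\infty$ of arbitrary kernels (transition probabilities) from $\mathbb X^n$ to $\mathbb Y^n$. If $Y^n$ is the output on input $X^n$, put
\[
\omega(c^n)\triangleq\Pr\big(d^n(X^n,Y^n)>nD\big).
\]
As in \cite{AMS1}, a set $\mathbb A$ \emph{directly communicates} the source within distortion $D$ if $\sup_{c\in\mathbb A}\omega(c^n)\to0$.

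A sequence of finite sets $\mathbb F_n$ is \emph{$\gamma$-small} if $\log|\mathbb F_n|\le 2^{n\gamma+o(n)}$. A set $\mathbb A$ has \emph{complexity at most $\gamma$} if there is a $\gamma$-small family $\mathbb F_n$ of kernels such that every $c^n$, $c\in\mathbb A$, is a convex combination of members of $\mathbb F_n$. The members of $\mathbb F_n$ need not meet any distortion guarantee. Here are three examples.
\begin{itemize}
\item Every set has complexity at most $\log|\mathbb X|$. Take for $\mathbb F_n$ all maps from $\mathbb X^n$ to $\mathbb Y^n$.
\item Channels which act letter by letter with $\Sigma\le2^{n\gamma+o(n)}$ internal states, and with arbitrary time-varying transition probabilities, have complexity at most $\gamma$. They are mixtures of at most $\Sigma(\Sigma|\mathbb Y|)^{n\Sigma|\mathbb X|}$ deterministic machines.
\item Call $c^n$ \emph{$\gamma$-admissible} if $\omega(c^n)\le1/n$ and $c^n$ is a convex combination of maps computed by Boolean circuits with at most $2^{n\gamma+\sqrt n}$ gates of fan-in two. Choose $n_0$ such that $\phi^n$ is $\gamma$-admissible for $n\ge n_0$. Let $\mathbb A_\gamma$ consist of all channels which are $\gamma$-admissible for $n\ge n_0$ and equal $\phi^n$ for $n<n_0$. There are $2^{O((g+n)\log(g+n))}$ circuits with $g$ gates. So $\mathbb A_\gamma$ has complexity at most $\gamma$, and it directly communicates the source within distortion $D$.
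\end{itemize}

Next, codes are defined. A code has $M$ messages and a key $S$ taking $K$ values. The key is known to the encoder and decoder, is independent of the message, and is not an input to the channel. The encoder maps a message and a key to a distribution on $\mathbb X^n$. The decoder is a function $f(y,s)$ whose value is a message or an error symbol. A privately randomized decoder could be replaced by its most likely output, which at most doubles the error.

The \emph{maximal error} is the supremum of the error probability over messages and over $c\in\mathbb A$. The \emph{average error} is the supremum over $c\in\mathbb A$ of the error probability for a uniform message. A pair $(R,\rho)$ is \emph{achievable} if some sequence of codes has
\[
\tfrac1n\log M\to R,\qquad \limsup\tfrac1n\log K\le\rho,\qquad\text{error}\to0.
\]
By the usual diagonal argument, a limit of achievable pairs is achievable.

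Finally, some standard facts are collected. Let $\mathbb T_n$ be the set of $x\in\mathbb X^n$ whose type is within $n^{-1/4}$ of $p$ in $\ell_1$ distance. Then $p^n(\mathbb T_n^c)\le e^{-\Omega(\sqrt n)}$. Say that $x$ \emph{matches} $y$ if $x\in\mathbb T_n$ and $d^n(x,y)\le nD$.
\begin{itemize}
\item[(F1)] If $Z^n$ is i.i.d.\ on a finite alphabet, then $\Pr(\hat I(Z^n;y)\ge a)\le2^{-na+o(n)}$, uniformly in $y$ and $a$. This is the method of types \cite{CK}.
\item[(F2)] The joint types of matching pairs are uniformly within $o(1)$ of the set of laws $p(x)W(y|x)$, $W\in\mathbb W$. Indeed, every limit point of such types as $n\to\infty$ lies in this set.
\item[(F3)] Consider $N$ independent variables with values in $[0,\beta]$ and means at most 1. For $0<\eta\le1$, their average differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/(3\beta)}$. This follows from Bernstein's inequality.
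\item[(F4)] If the probabilities of some independent events sum to $\sigma$, then at least $\ell$ of them occur with probability at most $\sigma^\ell$.
\end{itemize}

\section{Basic theorem}\label{Basic}

This section contains the main result and its proof, followed by consequences and comments.

\subsection{Basic theorem and its proof}

\begin{thm}\label{Main}
Let $D>D_{\min}$ and $\gamma,\rho,R\ge0$. Put $r=\rho$ for maximal error and $r=\rho+R$ for average error.
\begin{itemize}
\item[(a)] If $R\le F(\gamma,r)$, then $(R,\rho)$ is achievable over every set $\mathbb A$ of complexity at most $\gamma$ which directly communicates the i.i.d.\ $X$ source within distortion $D$.

Further, let $\mathbb G_n$ be any $\gamma$-small family of functions from $\mathbb X^n$ to $[0,1]$. The codes can be chosen so that the encoder output $\tilde X^n$ satisfies
\begin{equation}\label{match}
\max_{g\in\mathbb G_n}\big|\E g(\tilde X^n)-\E g(X^n)\big|\to0.
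\end{equation}
This holds uniformly over messages in the maximal error case, and for a uniform message in the average error case.
\item[(b)] If $R>F(\gamma,r)$, then $(R,\rho)$ is not achievable over $\mathbb A_\gamma$.
\end{itemize}
\end{thm}

One lemma is needed for each part. The first says that a two-layer random codebook behaves like the source for every kernel in a small family. The first layer may be too small for a union bound over the family, so it is controlled for all kernels at once.

\begin{lem}\label{Sampling}
Let $(U^n,X^n)$ be i.i.d.\ with law $P_{UX}$, where $U$ has a finite alphabet and $P_X=p$. Let $r'>I(U;X)$, $\lambda\ge0$ and $r'+\lambda>\gamma$. Let $\mathbb F_n$ be a $\gamma$-small family of kernels from $\mathbb X^n$ to a set of size $2^{O(n)}$. For each $n$, fix one function $\psi(u,x,z)$ with values in $[0,1]$.

Draw $N\ge2^{nr'}$ independent centres $u_i$ from $P_U^n$. For each centre, draw $L\ge2^{n\lambda}$ words $x_{il}$ independently from $P_{X|U}^n(\cdot|u_i)$. There is $\kappa>0$ such that for large $n$, with probability at least $1-\exp(-2^{n\kappa})$,
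\[
\frac1{NL}\sum_{i,l}\sum_z c(z|x_{il})\psi(u_i,x_{il},z)\le \E\psi(U^n,X^n,Z)+\frac3n\qquad\text{for all }c\in\mathbb F_n.
\]
Here $Z$ has law $c(\cdot|X^n)$ given $(U^n,X^n)$.
\end{lem}

\begin{proof}
Choose $\epsilon>0$ with $I(U;X)+\epsilon<r'$. Put $\beta=2^{n(I(U;X)+\epsilon)}$ and $w(u,x)=P^n_{X|U}(x|u)/p^n(x)$. Given the centres, the mean of the left side is at most
\begin{equation}\label{condmean}
V_0+\sum_{x,z}p^n(x)c(z|x)V(x,z),
\end{equation}
where
\begin{align*}
V_0&=\frac1N\sum_i P^n_{X|U}\big(\{x:w(u_i,x)>\beta\}\,\big|\,u_i\big),\\
V(x,z)&=\frac1N\sum_i w(u_i,x)\,1\{w(u_i,x)\le\beta\}\,\psi(u_i,x,z).
\end{align*}

The variable $\log w(U^n,X^n)$ is a sum of bounded i.i.d.\ terms with mean $I(U;X)$, so $\E V_0$ is exponentially small. By Hoeffding's inequality, $V_0\le1/n$ except with probability at most $e^{-N/(2n^2)}$.

Since $P_U^n(u)w(u,x)=P^n_{U|X}(u|x)$,
\[
\E V(x,z)\le\E[\psi(U^n,x,z)\mid X^n=x]\le1.
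\]
Apply (F3) and a union bound over $(x,z)$. Except with probability $2^{O(n)}e^{-N/(3n^2\beta)}$, every $V(x,z)$ is at most its mean plus $1/n$. When both events hold, (\ref{condmean}) is at most $\E\psi(U^n,X^n,Z)+2/n$ for \emph{every} kernel $c$.

Given the centres, the $NL$ words are independent. By Hoeffding's inequality, the probability that the left side exceeds its conditional mean by $1/n$ for some $c\in\mathbb F_n$ is at most $|\mathbb F_n|e^{-2NL/n^2}$. The hypotheses make all three exceptional probabilities doubly exponentially small.
\end{proof}

The second lemma turns the inequality $R>F(\gamma,\rho)$ into a bound on image sizes for finitely many memoryless channels.

\begin{lem}\label{Image}
Let $F(\gamma,\rho)<R\le R_X(D)$. Then $\rho<\gamma$, and there exist $\eta\in(0,1)$ and matrices $W_1,\dots,W_J$ with the following properties. Each $W_j$ has expected distortion strictly below $D$, and
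\begin{equation}\label{cheap}
I(p,W_j)+\rho-R<\gamma.
\end{equation}
Put $Q_j=pW_j$. For all large $n$, if $A\subset\mathbb T_n$ and $B\subset\mathbb Y^n$ satisfy
\begin{equation}\label{imagehyp}
Q_j^n(B)\le2^{-n(R-\eta)},\qquad W_j^n(B|x)\ge1-\eta\qquad\text{for all $j$ and all $x\in A$},
\end{equation}
then $p^n(A)\le2^{-n(\rho+\eta)}$.
\end{lem}

\begin{proof}
The inequality $\rho<\gamma$ follows from (\ref{Fbounds}).

\emph{Choice of the matrices:} For a probability measure $\mu$ on the simplex of laws $t$ on $\mathbb X$, put
\[
a(\mu)=\int\KL(t\|p)\,d\mu(t),\qquad b_W(\mu)=\int\KL(tW\|pW)\,d\mu(t).
\]
Since $p$ has full support, both are weakly continuous in $\mu$ for fixed $W$. The set $\mathbb M_\rho$ of measures with mean $p$ and $a(\mu)\le\rho$ is nonempty and compact. A finitely supported $\mu\in\mathbb M_\rho$ is the law of the posterior $P_{X|U}(\cdot|U)$ of some finite $U$. In that case $a(\mu)=I(U;X)$ and $b_W(\mu)=I(U;Y)$.

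Given any $\mu\in\mathbb M_\rho$, cut the simplex into finitely many small cells and move the mass of each cell to its conditional mean. By convexity, the new measure is in $\mathbb M_\rho$. Also
\[
b_W(\mu)=H(pW)-\int H(tW)\,d\mu(t),
\]
so $b_W(\mu)$ is continuous in $W$ and changes arbitrarily little, uniformly in $W$, under this operation. Hence
\[
\min_{W\in\mathbb W}\max\{b_W(\mu),\ I(p,W)-(\gamma-\rho)\}\le F(\gamma,\rho)<R\qquad\text{for all }\mu\in\mathbb M_\rho.
\]
Mixing a minimizer slightly with $\phi$ gives a matrix $W$ which has expected distortion below $D$, satisfies (\ref{cheap}), and has $b_W(\mu)<R$. The last condition is open in $\mu$. By compactness, there are finitely many such matrices with
\begin{equation}\label{cover}
\min_j b_{W_j}(\mu)<R\qquad\text{for all }\mu\in\mathbb M_\rho.
\end{equation}

\emph{Single-letterization:} Suppose that $0<\eta<\min\{1,R\}$, that (\ref{imagehyp}) holds, and that $p^n(A)>2^{-n(\rho+\eta)}$. Let $\bar X^n$ have law $p^n$ conditioned on $A$. Let $t_i$ be the conditional law of $\bar X_i$ given $\bar X^{i-1}$, and let $\mu$ be the average over $i$ of the distributions of the random points $t_i$. The mean of $\mu$ is the expected type of $\bar X^n$, so it is within $n^{-1/4}$ of $p$. By the chain rule,
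\[
n\,a(\mu)=-\log p^n(A)<n(\rho+\eta).
\]
Let $\bar Y^n$ be the output of $W_j^n$ on input $\bar X^n$. The law of $\bar Y_i$ given $(\bar X^{i-1},\bar Y^{i-1})$ is $t_iW_j$. The chain rule and convexity give the first inequality below, and data processing on the event $B$ gives the second:
\[
n\,b_{W_j}(\mu)\ge\KL(P_{\bar Y^n}\|Q_j^n)\ge(1-\eta)n(R-\eta)-1.
\]
If the lemma failed for every $\eta$, such measures would exist along a sequence with $\eta\to0$ and $n\to\infty$. A weak limit point would lie in $\mathbb M_\rho$ and would have $b_{W_j}\ge R$ for all $j$. This contradicts (\ref{cover}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(a)]
If $R=0$, use one message and send $X^n$. Otherwise fix $0<\delta<R/4$ and put $\lambda=[\gamma-r]^+$. Choose $U$ with $I(U;X)\le r$ and
\begin{equation}\label{goodU}
\max\{I(U;Y),\ I(X;Y)-\lambda\}>R-\delta\qquad\text{for all }W\in\mathbb W.
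\end{equation}
Let $\mathbb F_n$ be a $\gamma$-small family of kernels associated with $\mathbb A$.

\emph{Codebook generation:} Put
\[
M=\lceil2^{n(R-3\delta)}\rceil,\qquad K'=\lceil2^{n(\rho+4\delta)}\rceil,\qquad L=\lceil2^{n\lambda}\rceil.
\]
Let $q$ be a power of 2 with $n^2\le q<2n^2$. A \emph{label} is a pair $v=(m,\tau)$, where $m$ is a message and $\tau\in\mathrm{GF}(q)$. Independently for each label $v$ and each $s\le K'$, draw a centre $u_{vs}$ and $L$ words $x_{vsl}$ as in Lemma \ref{Sampling}. Assign to the messages distinct polynomials $h_m$ over $\mathrm{GF}(q)$, of degree at most $n$ and with zero constant term. This is possible for large $n$, because $q^n\ge M$.

\emph{Encoding:} The key is a uniform triple $(s,\xi,\zeta)$, with $s\le K'$ and $\xi,\zeta\in\mathrm{GF}(q)$. To send $m$, form the label $v=(m,h_m(\xi)+\zeta)$, choose $l$ uniformly and privately, and send $x_{vsl}$.

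\emph{Decoding:} Given $y$ and $s$, list every label $v$ such that
\[
\hat I(u_{vs};y)\ge R-2\delta\qquad\text{or}\qquad \hat I(x_{vsl};y)\ge R+\lambda-2\delta\ \text{ for some }l.
\]
If exactly one listed label $(m',\tau')$ satisfies $\tau'=h_{m'}(\xi)+\zeta$, output $m'$. Otherwise declare an error.

\emph{All lists are short:} Fix $(y,s)$. By (F1), each label is listed with probability at most $2^{-n(R-2\delta)+o(n)}$. These events are independent, and for large $n$ their probabilities sum to at most $2^{-n\delta/2}$. There are only exponentially many pairs $(y,s)$. By (F4), there is a constant $\ell$ such that, with probability tending to one, all lists have fewer than $\ell$ labels.

\emph{The true label is listed:} Let $\psi(u,x,y)$ be the indicator of the event that both $\hat I(u;y)<R-2\delta$ and $\hat I(x;y)<R+\lambda-2\delta$. Then, uniformly over all kernels $c$,
\begin{equation}\label{miss}
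\E\psi(U^n,X^n,Y^n)\le\omega(c)+o(1).
\end{equation}
To see this, note that $X^n$ matches $Y^n$ except with probability $\omega(c)+o(1)$. Condition on a matching pair $(x,y)$ with joint type $\hat P_{XY}$. The letters $U_i$ are then independent with laws $P_{U|X}(\cdot|x_i)$. By Chebyshev's inequality, the joint type of $(U^n,x,y)$ is within $n^{-1/4}$ of $P_{U|X}\hat P_{XY}$, except with probability $O(n^{-1/2})$. When this holds and $n$ is large, (F2), (\ref{goodU}) and uniform continuity of mutual information give $\psi=0$. This proves (\ref{miss}).

Now divide the centres into groups. For maximal error, a group consists of the $K'$ centres of one label. For average error, all $MqK'$ centres form one group. In both cases a group has at least $2^{n(r+\delta)}$ centres, and there are at most exponentially many groups. So, with probability tending to one, the conclusion of Lemma \ref{Sampling} with $r'=r+\delta$ holds for all groups.

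Given the message, $\tau$ and $s$ are independent and uniform. Hence, for every $c\in\mathbb F_n$, the true label is missing from the list with probability at most $\omega(c)+o(1)$. This holds for each message in the first case, and for a uniform message in the second. Both sides are affine in $c$, so the bound extends to every $c^n$ with $c\in\mathbb A$.

\emph{Matching of behaviors:} Apply Lemma \ref{Sampling} again to each group, now with $z\in\{0,1\}$ and $\psi=z$. Use the kernels $c(1|x)=g(x)$ and $c(1|x)=1-g(x)$, $g\in\mathbb G_n$. This gives (\ref{match}) with probability tending to one. Fix a codebook with all the properties above.

\emph{False labels are rejected:} Given $m$, the tag $\tau=h_m(\xi)+\zeta$ is independent of $\xi$. So $\xi$ is uniform given $(m,\tau,s,y)$, and these determine the list. A false label $(m',\tau')$ with $m'=m$ is always rejected. One with $m'\ne m$ is accepted only if
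\[
h_{m'}(\xi)-h_m(\xi)=\tau'-\tau.
\]
The left side is a nonconstant polynomial of degree at most $n$, so this has probability at most $n/q\le1/n$.

The error is therefore at most $\sup_{c\in\mathbb A}\omega(c^n)+\ell/n+o(1)$, and $(R-3\delta,\rho+4\delta)$ is achievable. Let $\delta\to0$. The diagonal argument also preserves (\ref{match}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(b)]
Consider maximal error first. Suppose that $R>F(\gamma,\rho)$ and that some codes achieve $(R,\rho)$ over $\mathbb A_\gamma$, with maximal error $\epsilon_n\to0$. Then $R>0$, so $M\to\infty$. There are two cases.
\begin{itemize}
\item[(i)] If $R\le R_X(D)$, take $W_1,\dots,W_J$ and $\eta$ from Lemma \ref{Image}. Choose $\delta>0$ with $I(p,W_j)+\delta+\rho-R<\gamma$ for all $j$.
\item[(ii)] If $R>R_X(D)$, take $J=1$ and $\eta=1/2$. Choose $W_1$ with expected distortion below $D$, and $\delta>0$, such that $I(p,W_1)+\delta<R$.
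\end{itemize}
Write $I_j=I(p,W_j)$ and $Q_j=pW_j$. Each $W_j^n$ is a mixture of maps which act separately on each letter, and $\omega(W_j^n)$ is exponentially small. So $W_j^n$ is $\gamma$-admissible for large $n$, and the code has maximal error at most $\epsilon_n$ over it.

\emph{Choice of a message:} Let $B_{ms}=\{y:f(y,s)=m\}$. Call $(m,s)$ \emph{light} if $Q_j^n(B_{ms})\le n/M$ for all $j$. For fixed $s$ the sets $B_{ms}$ are disjoint, so at most $JM/n$ pairs $(m,s)$ are not light. By Markov's inequality, at least half the messages satisfy
\begin{equation}\label{light}
\Pr\big((m,S)\text{ is not light}\big)\le2J/n.
\end{equation}
Fix any $y^*\in\mathbb Y^n$. Among two messages satisfying (\ref{light}), at least one also satisfies
\begin{equation}\label{junk}
\Pr\big(f(y^*,S)=m\big)\le1/2.
\end{equation}
Fix this message $m$, and call $s$ light if $(m,s)$ is light. Put
\[
A_s(\theta)=\{x\in\mathbb T_n:\ W_j^n(B_{ms}|x)\ge1-\theta\ \text{ for all }j\}.
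\]
Let $\tilde X^n$ be the encoder output for message $m$. Markov's inequality, applied to the error over each $W_j^n$, gives
\begin{equation}\label{inA}
\Pr\big(\tilde X^n\in\mathbb T_n\setminus A_S(\eta/4)\big)\le4J\epsilon_n/\eta.
\end{equation}

\emph{Truncation:} For $y$ with $Q_j^n(y)>0$, define
\[
w_j(x,y)=\min\Big\{\frac{W_j^n(y|x)}{Q_j^n(y)},\ 2^{n(I_j+\delta)}\Big\},
\]
and put $w_j(x,y)=0$ for other $y$. Let
\[
\sigma_{js}(x)=\sum_{y\in B_{ms}}Q_j^n(y)w_j(x,y).
\]
For $x\in\mathbb T_n$, the logarithm of the likelihood ratio has mean $nI_j+o(n)$ and variance $O(n)$ under $W_j^n(\cdot|x)$. By Chebyshev's inequality, uniformly in $s$ and $x\in\mathbb T_n$,
\begin{equation}\label{sigma}
\sigma_{js}(x)=W_j^n(B_{ms}|x)+o(1).
\end{equation}
For light $s$,
\begin{equation}\label{range}
0\le Q_j^n(B_{ms})\,w_j(x,y)\le\beta_j\triangleq\frac nM\,2^{n(I_j+\delta)}.
\end{equation}

\emph{Recognizing decodable inputs:} For each light $s$, a set $G_s\supset A_s(\eta/4)$ is now constructed.

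In case (ii), $\sigma_{1s}(x)\le\beta_1\to0$. By (\ref{sigma}), $A_s(\eta/4)$ is empty for large $n$. Take $G_s=\emptyset$.

In case (i), fix $j$ and a light $s$. Draw $N_j=\lceil n^2\beta_j\rceil$ independent samples $y_1,\dots,y_{N_j}$ from $Q_j^n$ conditioned on $B_{ms}$, and form the estimate
\[
\frac1{N_j}\sum_{i=1}^{N_j}Q_j^n(B_{ms})\,w_j(x,y_i).
\]
If $Q_j^n(B_{ms})=0$, use the estimate 0. The mean of the estimate is $\sigma_{js}(x)\le1$. By (\ref{range}) and (F3), the probability that it is in error by more than $\eta/8$ for some $x$ is at most $2|\mathbb X|^ne^{-n^2\eta^2/192}$. This is less than one for large $n$. Fix samples for which no such error occurs, and round each summand to the nearest multiple of $\eta/16$. By (\ref{sigma}), for large $n$ the rounded estimate $\hat\sigma_{js}(x)$ is within $\eta/4$ of $W_j^n(B_{ms}|x)$ for all $x\in\mathbb T_n$. Hence the set
\[
G_s=\{x\in\mathbb T_n:\ \hat\sigma_{js}(x)\ge1-\eta/2\ \text{ for all }j\}
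\]
satisfies $A_s(\eta/4)\subset G_s\subset A_s(\eta)$.

For large $n$, $n/M\le2^{-n(R-\eta)}$. Lemma \ref{Image} then gives $p^n(G_s)\le2^{-n(\rho+\eta)}$. Since $K\le2^{n\rho+o(n)}$, the union of the sets $G_s$ has exponentially small probability under $p^n$.

This union also has a small circuit. A rounded summand depends on $x$ only through the joint type of $x$ and one stored sample. In units of $\eta/16$ it is an integer of $O(n)$ bits. It can therefore be computed with polynomially many gates, by counting and table look-up. Adding the summands and comparing with thresholds decides membership in the union with at most
\[
n^{O(1)}K\sum_jN_j\le2^{o(n)}\Big(2^{n\rho}+\max_j2^{n(\rho+I_j+\delta-R)}\Big)\le2^{n\gamma}
\]
gates, for large $n$. The last step uses $\rho<\gamma$ and the choice of $\delta$.

\emph{The channel:} In either case, let $G$ be the union of $\mathbb T_n^c$ and of the sets $G_s$ for light $s$. Define the deterministic kernel
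\[
c^n(x)=\begin{cases}y^*,&x\in G,\\ \phi^n(x),&x\notin G.\end{cases}
\]
For large $n$, $\omega(c^n)\le p^n(G)+\omega(\phi^n)\le1/n$, and $c^n$ has a circuit with at most $2^{n\gamma}+n^{O(1)}$ gates. So $c^n$ is $\gamma$-admissible and is the $n$th kernel of some member of $\mathbb A_\gamma$. By (\ref{light}) and (\ref{inA}), $\tilde X^n\in G$ with probability tending to one. By (\ref{junk}), the error probability of message $m$ over $c^n$ is at least
\[
\frac12-\frac{2J}n-\frac{4J\epsilon_n}\eta.
\]
This contradicts $\epsilon_n\to0$.

\emph{Average error:} Suppose that $(R,\rho)$ is achievable under average error. Add to the key an independent uniform element of $\mathbb Z/M\mathbb Z$, and shift the message by it before encoding. Over each channel, every message now has the old average error probability. Thus $(R,\rho+R)$ is achievable under maximal error, and $R\le F(\gamma,\rho+R)$ by what has just been proved.
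\end{proof}

\subsection{Consequences}

Call a rate \emph{guaranteed} if it is achievable over every set of complexity at most $\gamma$ which directly communicates the source within distortion $D$.

\begin{cor}\label{Cor}
Let $D>D_{\min}$.
\begin{itemize}
\item[(a)] If $\gamma\le R_X(D)$, the largest guaranteed rate under maximal error at key rate $\rho$ is $R_X(D)-[\gamma-\rho]^+$.
\item[(b)] At key rate zero, the largest guaranteed rate under maximal error is $[R_X(D)-\gamma]^+$. Under average error it is $R_X(D)$ if $\gamma\le R_X(D)$, and zero otherwise.
\item[(c)] Suppose that some $W^*\in\mathbb W$ with $I(p,W^*)=R_X(D)$ has pairwise distinct rows. The least key rate at which $R_X(D)$ is guaranteed is $\min\{\gamma,H(X)\}$ under maximal error, and $[\min\{\gamma,H(X)\}-R_X(D)]^+$ under average error.
\end{itemize}
\end{cor}

\begin{proof}
(a) The lower bound is (\ref{Fbounds}). For the upper bound, put an optimal test channel in (\ref{F}). Then $I(U;Y)\le\min\{\rho,R_X(D)\}\le R_X(D)-[\gamma-\rho]^+$.

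(b) If $I(U;X)=0$ then $I(U;Y)=0$, which gives the first statement. If $\gamma\le R_X(D)$, then $F(\gamma,R_X(D))=R_X(D)$ by (\ref{Fbounds}), and no larger rate is guaranteed.

Now let $0<R\le R_X(D)<\gamma$. Since $D>D_{\min}$, there is a matrix $W=(1-\epsilon)W'+\epsilon W''$ in $\mathbb W$ such that $\epsilon>0$, all rows of $W''$ are equal, and $I(p,W)<\gamma$. Convexity of mutual information in the channel gives $I(U;Y)\le(1-\epsilon)I(U;X)$. Hence
\[
F(\gamma,R)\le\max\{(1-\epsilon)R,\ R+I(p,W)-\gamma\}<R.
\]

(c) It suffices to show that $F(\gamma,r)=R_X(D)$ exactly when $r\ge\min\{\gamma,H(X)\}$. If $r\ge\gamma$, use (\ref{Fbounds}). If $r\ge H(X)$, take $U=X$. If $r<\min\{\gamma,H(X)\}$, then in the notation of the proof of Lemma \ref{Image},
\[
F(\gamma,r)\le\max\Big\{\max_{\mu\in\mathbb M_r}b_{W^*}(\mu),\ R_X(D)-(\gamma-r)\Big\}.
\]
By convexity, $b_{W^*}(\mu)\le I(p,W^*)$. The rows of $W^*$ are distinct and $\KL(\cdot\|pW^*)$ is strictly convex, so equality forces $\mu$ to be supported on the vertices of the simplex. That would give $a(\mu)=H(X)>r$. Both entries are therefore strictly below $R_X(D)$.
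\end{proof}

\subsection{Comments}

Every set has complexity at most $\log|\mathbb X|$. Taking $\gamma=\rho=\log|\mathbb X|$ in Theorem \ref{Main}(a) recovers the rate $R_X(D)$ of \cite[Theorem 1]{AMS1}. The proof of part (a) does not need the inequality $D>D_{\min}$ to be strict.

In \cite{AMS1} the encoder output has exactly the law of the source, so the consumption of channel resources is unchanged. Property (\ref{match}) is an asymptotic substitute. It applies to normalized energy, and more generally to any $\gamma$-small family of costs with values in $[0,1]$.

The random ensemble in part (a) does not depend on $\mathbb F_n$. For any fixed $\gamma$-small family, a codebook drawn once is good with probability tending to one. The worst channel in the set may then be chosen with full knowledge of that codebook.

\section{Keys of bounded length}\label{Short}

Key rate zero allows $o(n)$ shared bits. For rates strictly inside the range of Corollary \ref{Cor}(b), and $\gamma<R_X(D)$, a bounded number of bits gives any fixed positive error probability.

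\begin{thm}\label{Bounded}
Let $\gamma<R_X(D)$. Let $\mathbb A$ have complexity at most $\gamma$ and directly communicate the i.i.d.\ $X$ source within distortion $D$. Let $0<R<R_X(D)-\gamma$ for maximal error, or $0<R<R_X(D)$ for average error. There is a constant $C$, depending only on $p,d,D,\gamma$ and $R$, such that for every fixed $K$ there are codes of rate $R$, with a key taking $K$ values, whose error is at most $C/K+o(1)$.
\end{thm}

\begin{proof}
Choose $\lambda\ge0$ with $R+\lambda<R_X(D)$, such that $\lambda>\gamma$ for maximal error and $R+\lambda>\gamma$ for average error. Choose an integer $\ell$ with $\ell(R_X(D)-R-\lambda)>\log|\mathbb Y|$.

\emph{Codebook generation:} Put $M=\lceil2^{nR}\rceil$ and $L=\lceil2^{n\lambda}\rceil$. For each key value $s$, draw a list $\Lambda_s$ of $ML$ words $x_{si}$, all independent with law $p^n$. Assign $L$ indices $i$ to each message. The key is uniform, and the encoder picks one of the indices of its message uniformly.

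\emph{Decoding:} If exactly one entry of $\Lambda_s$ matches $y$, output its message. Otherwise declare an error.

By (F1) and (F2), a random word matches a fixed $y$ with probability at most $2^{-nR_X(D)+o(n)}$. By (F4) and a union bound over $y$, with probability tending to one no $y$ is matched by $\ell$ or more entries of \emph{all $K$ lists together}.

For a kernel $c$ and a list $\Lambda$, let $g_c(x,\Lambda)$ be the probability that some entry of $\Lambda$ matches the output of $c$ on input $x$. Put $\nu_c(s)=\sum_xp^n(x)g_c(x,\Lambda_s)$. On the event above,
\begin{equation}\label{sumkeys}
\sum_s\nu_c(s)\le\ell\qquad\text{for every kernel }c.
\end{equation}
Let $a_c(x)$ be the probability that $x$ does not match its own output. When $x_{si}$ is sent, the error probability is at most
\[
a_c(x_{si})+g_c(x_{si},\Lambda_{s,<i})+g_c(x_{si},\Lambda_{s,>i}),
\]
where $\Lambda_{s,<i}$ and $\Lambda_{s,>i}$ are the entries before and after $i$. The first term has mean at most $\omega(c)+p^n(\mathbb T_n^c)$. Given $\Lambda_{s,<i}$, the second has conditional mean $\sum_xp^n(x)g_c(x,\Lambda_{s,<i})$, which is at most $\nu_c(s)$ for every realization of the list. The same holds for the third term given $\Lambda_{s,>i}$.

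Let a group be the $L$ indices of one message for maximal error, or all $ML$ indices for average error. Its size $N$ is at least $2^{n\gamma'}$ for some $\gamma'>\gamma$. Expose the words in increasing order for the first two terms, and in decreasing order for the third. By Azuma's inequality, the average of any one term over a group exceeds the average of its conditional means by $1/n$ with probability at most $e^{-N/(2n^2)}$. This survives a union bound over groups, keys, and a $\gamma$-small family $\mathbb F_n$ associated with $\mathbb A$.

Average over $s$ and use (\ref{sumkeys}). Some choice of the lists then has error at most $\omega(c)+2\ell/K+o(1)$ for all $c\in\mathbb F_n$. The bound passes to convex combinations, so $C=2\ell$ suffices.
\end{proof}

By a diagonal argument, keys whose lengths tend to infinity arbitrarily slowly give vanishing error at these rates. The key cannot always be removed. For binary inputs and Hamming distortion $D>1/4$, no positive rate is achievable without a key even against online channels with logarithmic memory \cite{GS}. These have complexity zero.

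\section{Universal source-channel separation with limited common randomness}\label{Sep}

Let $\mathbb B$ be a set of channels $k=\langle k^n\rangle_1^\infty$ with arbitrary finite alphabets. Following \cite{AMS1}, $\mathbb B$ is \emph{capable of} communicating the source within distortion $D$ if one encoder-decoder pair, wrapped around the members of $\mathbb B$, gives a set which directly communicates it. No limit is placed on the complexity of this pair.

\begin{thm}\label{SepThm}
Let $\mathbb B$ have complexity at most $\gamma$. Let it be capable of communicating the i.i.d.\ $X$ source within distortion $D>D_{\min}$, by means of a pair which shares a key of rate $\rho_0\ge0$. Then $(F(\gamma,\rho),\rho_0+\rho)$ is achievable over $\mathbb B$ under maximal error, for every $\rho\ge0$.

Suppose also that $\gamma\le R_X(D)$. Let $X'$ be a finite-alphabet i.i.d.\ source with an additive distortion, and let $D'$ exceed its minimum distortion. If $R_{X'}(D')<R_X(D)$, then $X'$ can be communicated over $\mathbb B$ within distortion $D'$ by a source code followed by a channel code of vanishing average error. The total key rate remains $\rho_0$.
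\end{thm}

\begin{proof}
Composing $k^n$ with the given pair, and averaging over its key, is an affine operation on $k^n$. So the composite set has complexity at most $\gamma$. Layer the codes of Theorem \ref{Main}(a) above it, with an independent key. This proves the first statement.

For the second, Corollary \ref{Cor}(b) supplies codes of rate $R_X(D)$ with $M$ messages, vanishing average error and no extra key rate. The rate-distortion theorem supplies source codes for $X'$ with vanishing probability of excess distortion and, for large $n$, at most $M/2$ indices. If index $j$ has probability $P(j)$, reserve $\lceil P(j)M/2\rceil$ messages for it. At most $M$ messages are reserved in all. To convey $j$, send one of its messages chosen uniformly. No message has probability above $2/M$, so the index is decoded wrongly with probability at most twice the average error.
\end{proof}

If $R_X(D)>0$, the second statement applies to the source $X$ itself at every $D'>D$. The condition $\gamma\le R_X(D)$ holds for every set of channels with $o(n)$ bits of memory.

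\section{Generalization to the unicast multi-user setting}\label{Multi}

Number the source-destination pairs $e=1,\dots,T$. Pair $e$ has its own finite alphabets, source $X_e$, additive distortion, and level $D_e$ above the minimum distortion. Let $F_e$ be the corresponding function (\ref{F}). A medium is a sequence of kernels from $\prod_e\mathbb X_e^n$ to $\prod_e\mathbb Y_e^n$, and complexity is defined as before. A set of media directly communicates the sources if, with \emph{independent} i.i.d.\ inputs, every probability of excess distortion vanishes uniformly. Each pair uses a separate code on its own input and output, and the keys are independent.

\begin{thm}\label{MultiThm}
With such codes, rates $R_1,\dots,R_T$ are simultaneously achievable under maximal error with key rates $\rho_1,\dots,\rho_T$, over every set of media of complexity at most $\gamma$ which directly communicates the sources, if and only if $R_e\le F_e(\gamma,\rho_e)$ for all $e$.
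\end{thm}

\begin{proof}
For necessity, use parallel links. Put the set $\mathbb A_\gamma$ of pair $e$ on link $e$, put letterwise minimum-distortion maps on the others, and apply Theorem \ref{Main}(b).

For sufficiency, replace the sources by codes one at a time, as in \cite{AMS1}. Say that a coded pair fails if it decodes wrongly, and that an uncoded pair fails if its distortion is excessive. The induction hypothesis is that, with pairs $1,\dots,e-1$ coded, all $T$ failure probabilities vanish uniformly over media and messages. For $e=1$ this is the assumption.

Let $\mathbb F_n$ be a $\gamma$-small family associated with the media. Each member of $\mathbb F_n$, together with messages for the earlier pairs, induces a kernel from $\mathbb X_e^n$ to $\mathbb Y_e^n$. It also defines, for each $e'\ne e$, a function from $\mathbb X_e^n$ to $[0,1]$, namely the probability that pair $e'$ fails given the input of pair $e$. There are only exponentially many message tuples, so these kernels and functions form $\gamma$-small families.

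The kernels induced by the actual media are convex combinations of these kernels. By the induction hypothesis, they directly communicate $X_e$ within distortion $D_e$. Theorem \ref{Main}(a) gives a code for pair $e$ with vanishing error which satisfies (\ref{match}) for the functions just defined. Property (\ref{match}) extends to convex combinations of functions. Hence every other failure probability changes by $o(1)$, uniformly, and the induction is complete.
\end{proof}

The induction in \cite{AMS1} relies on reproducing the law of each source exactly. The proof above shows that the weaker matching (\ref{match}) is enough.

\section{Other applications}\label{App}

\subsection{The binary source}

Let $X$ be a uniform bit, with Hamming distortion and $0<D<1/2$. Write $a*b=a(1-b)+b(1-a)$, and let $a\in[0,1/2]$ solve $h(a)=[1-r]^+$. Then
\[
F(\gamma,r)=\max\big\{1-h(a*D),\ \ 1-h(D)-[\gamma-r]^+\big\}.
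\]
For the upper bound, take the binary symmetric channel with crossover probability $D$. Mrs.\ Gerber's lemma \cite{WZ} says that $H(X|U)\ge h(a)$ implies $H(Y|U)\ge h(a*D)$. For the lower bound, obtain $U$ by flipping $X$ with probability $a$. Every $W\in\mathbb W$ then has $\Pr(U\ne Y)\le a*D$. Fano's inequality gives $I(U;Y)\ge1-h(a*D)$ and $I(X;Y)\ge1-h(D)$.

\subsection{A source for which both decoding tests are needed}

In the binary case, $F$ is the larger of the two values obtained by keeping only one entry of the maximum in (\ref{F}). In general it can exceed both.

Let $X=(X_1,X_2)$ have independent components, uniform on two and four values respectively. A reproduction letter names one component and a value for it. The distortion is 0 if that value is correct, and 1 otherwise. Take $r=1$ and $\gamma=3/2$.

The channel which always reports $X_1$ is in $\mathbb W$, and so is the channel which always reports $X_2$. Since $I(U;X_1)+I(U;X_2)\le I(U;X)\le1$, the first entry alone gives at most $1/2$. Since $R_X(D)\le1$, the second entry alone also gives at most $1/2$.

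Now take $U=X_1$. If a channel has zero distortion and names the first component with probability $\theta$, then $I(U;Y)\ge\theta$ and $I(X;Y)\ge2-\theta$. The maximum in (\ref{F}) is at least $\max\{\theta,3/2-\theta\}\ge3/4$. By compactness and continuity,
\[
\liminf_{D\downarrow0}F(3/2,1)\ge3/4.
\]
For small $D>0$, the decoder thus gains strictly by testing the centres and the transmitted words together.

\section{Discussion and recapitulation}\label{Disc}

The black-box theorem of \cite{AMS1} has been refined to an exact relation between the message rate, the key rate and the complexity of the set of channels. Exactness refers to the worst set of a given complexity, and a particular set may allow higher rates. The converse rules out vanishing error and does not determine the limiting error above the formula. The results are for i.i.d.\ sources on finite alphabets with $D>D_{\min}$, and the codes are not explicit. Sources with memory and efficient constructions are not addressed here.

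\end{document}
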